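# Parallel SGD on Sharded Data: The Communication Cost of Sound Combiners

Claude

*Autonomous unpublished manuscript*

## Abstract

Model combiners let parallel threads recover the model that sequential stochastic gradient descent (SGD) computes. For least squares, one matrix per thread suffices, provided that each thread owns a contiguous part of the run. When the data is sharded, the run moves between threads all the time. This paper determines how much communication soundness then requires, for least squares with bounded examples and residuals, in fixed dimension and up to one logarithmic factor.

Consider $n$ steps with learning rate $\alpha$, horizon $T=\alpha n\ge1$, $P\lesssim1/\alpha$ threads and root-mean-square error $\varepsilon$. For the worst order of examples, a single map-reduce round costs $\min\{n,T(P/\varepsilon)^{2/3}\}$ bits when $\varepsilon\lesssim P^{-1/2}$. When $\varepsilon\lesssim1/P$, a second round lowers this to $\min\{n,TP^{1/3}\varepsilon^{-2/3}\}$, and further rounds do not help. For uniformly sampled examples the cost jumps at $\varepsilon\approx\alpha$. Above this scale a constant number of words per thread suffices, and below it the cost is $\min\{n,PT\alpha^2/\varepsilon^2\}$. The lower bounds allow arbitrary messages and local computation, and they use only two features.

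## 1 Introduction

Each step of SGD starts from the result of the previous one. Parallel methods such as Hogwild! (Niu et al., 2011) relax this dependence and so compute a different model. SymSGD (Maleki, Musuvathi and Mytkowicz, 2017) aims to compute the same model. Each thread summarizes its examples by a *model combiner*, which says how its result would change with its starting point. For least squares, full combiners are exact, and their random projections are unbiased.

The authors of SymSGD name distributed SGD as the next application. There the method meets an obstacle. Combiners compose in sequence, so each must describe consecutive steps. On a shared-memory machine any thread can take any part of the run. With sharded data it cannot. Under uniform sampling, or in the time order of a merged log, consecutive examples usually have different owners. Exact combiners then cost about one message per example.

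This paper asks how far any replacement for the combiner can reduce that cost. Like SymSGD, it measures fidelity by the mean squared distance to the sequential model. For least squares with bounded examples and residuals, $T\ge1$ and $P\lesssim1/\alpha$, the answers are as follows. Logarithms and the dependence on the dimension are omitted.

| Order of examples | Rounds | Error | Bits |
|---|---|---|---|
| prescribed | one | $\varepsilon\lesssim P^{-1/2}$ | $\min\{n,\ T(P/\varepsilon)^{2/3}\}$ |
| prescribed | two or more | $\varepsilon\lesssim1/P$ | $\min\{n,\ TP^{1/3}\varepsilon^{-2/3}\}$ |
| uniformly sampled | two or more | $\varepsilon\lesssim\alpha$ | $\min\{n,\ PT\alpha^2/\varepsilon^2\}$ |
| uniformly sampled | two | $\varepsilon\gtrsim\alpha$ | at most $P$ |

The first three rows are matching upper and lower bounds. The last two show where short combiners stop working. Under uniform sampling, a fixed number of words per thread reaches error of order $\alpha$, however long the run is. Improving that error by a large constant factor forces the communication to grow linearly with the run. At error $\alpha^{3/2}\sqrt P$, every protocol needs $\Omega(1)$ bits per example.

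## 2 Sound Combiners for Sharded Data

Given examples $(x_i,y_i)\in\mathbb R^f\times\mathbb R$ with $\|x_i\|\le1$ and $|y_i|\le1$, sequential SGD computes
$$w_0=0,\qquad w_i=w_{i-1}-\alpha(x_i\cdot w_{i-1}-y_i)\,x_i,\qquad i=1,\dots,n.$$
We call $x\cdot w-y$ a *residual* and write $T=\alpha n$. Each example is known to one of $P$ threads, and the owner of each step is public. There are two settings.

**Prescribed order.** The sequence and its owners are arbitrary, subject to $|x_i\cdot w_{i-1}-y_i|\le1$ for all $i$.

**Uniform sampling.** A dataset $D$ is split into $P$ shards. The $n$ indices are drawn independently and uniformly, and are public. We assume that full-batch gradient descent, run for $n$ steps from $0$ at rate $\alpha$, keeps the residual of every example in $[-1,1]$. This holds, for instance, if all $|y|\le1/2$ and some least-squares solution has norm at most $1/2$.

### 2.1 Protocols

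Threads write self-delimiting messages on a shared board. They have public randomness and unlimited computing power. In a *round*, all threads write simultaneously. At the end, a reducer reads the board and outputs $\hat w$.

A protocol has *error* $\varepsilon$ if $\mathbb E\|\hat w-w_n\|^2\le\varepsilon^2$ on every input. Its *cost* is the largest expected length of the board over all inputs. Under uniform sampling, the input is the sharded dataset and both expectations include the draw of the indices. A *word* has $O(\log(nf|D|/\varepsilon))$ bits, with $|D|=n$ for a prescribed order.

### 2.2 The Cost of Soundness

Below, $c$ is a sufficiently small absolute constant and $C$ denotes large absolute constants. All three theorems assume
$$f\ge2,\qquad T\ge1,\qquad 2\le P\le c/\alpha .$$

**Theorem 2.1 (prescribed order, one round).** Let $\varepsilon^2P\le c$ and $B_1=\min\{n,T(P/\varepsilon)^{2/3}\}$. Every one-round protocol with error $\varepsilon$ costs $\Omega(B_1)$ bits. There is one that costs $O(f^3B_1)$ words.

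**Theorem 2.2 (prescribed order, any number of rounds).** Let $\varepsilon P\le c$ and $B_2=\min\{n,TP^{1/3}\varepsilon^{-2/3}\}$. Every protocol with error $\varepsilon$ costs $\Omega(B_2)$ bits. There is one with two rounds that costs $O(f^3B_2)$ words.

**Theorem 2.3 (uniform sampling).** Let $\alpha f\le1/2$.

1. If $C f\alpha\le\varepsilon\le1$, there is a two-round protocol with error $\varepsilon$ that costs $O(f^2P)$ words.
2. If $\varepsilon\le c\alpha$, let $B_3=\min\{n,PT\alpha^2/\varepsilon^2\}$. Every protocol with error $\varepsilon$ costs $\Omega(B_3)$ bits, already on datasets of size polynomial in $n$. There is one with two rounds that costs $O(f^3B_3)$ words.

Section 3 proves the upper bounds and Section 4 the lower bounds.

### 2.3 Examples

Fix $f$ and $P$, and take the common choice $\alpha=n^{-1/2}$. Reproducing a prescribed run to within $\sqrt\alpha$ costs about $n^{2/3}$ bits. Under uniform sampling, error $Cf\alpha$ costs $O(1)$ words, error $c\alpha$ costs $\Omega(\sqrt n)$ bits, and error $\alpha^{3/2}$ costs $\Omega(n)$ bits.

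## 3 Approximating a Model Combiner

This section treats words as real numbers. Section A.3 handles rounding.

Append a constant coordinate to the model, so that the run starts from $v_0=(0,1)\in\mathbb R^{f+1}$. Step $i$ multiplies the state by $I-H_i$, where
$$H_i=\alpha\binom{x_i}{0}\binom{x_i}{-y_i}^{\!\top}.$$
Identify $\mathbb R^f$ with the vectors whose last coordinate is zero. Then $H_i$ has range in $\mathbb R^f$, and $I-H_i$ is a contraction on $\mathbb R^f$.

Cut the run into $N$ blocks of $\ell$ steps, the last possibly shorter, and put $\delta=\alpha\ell$. Products of matrices always have later steps on the left.

### 3.1 Random Sampling

The combiner of a block is $M=\prod_i(I-H_i)$. SymSGD removes the term $I$ before it randomizes. Here we also remove the next term, $-\sum_iH_i$. That term does not depend on the order, so each thread can report its share exactly.

Assume $\ell\ge P$ and $\delta\le1$. Sample each example independently with probability $\nu=P/\ell$. Let $\zeta_i=1/\nu$ if example $i$ is sampled and $\zeta_i=0$ otherwise, and put $\chi_i=\zeta_i-1$. For each block, every thread writes its share of $\sum_iH_i$ and its sampled examples. This takes $O(f^2P)$ words per block in expectation. The reducer forms
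$$X=\prod_i(I-\zeta_iH_i)+\sum_i\zeta_iH_i-\sum_iH_i\tag{1}$$
for each block and outputs the model in $X_N\cdots X_1v_0$. This expression is multilinear in the independent variables $\zeta_i$, so it is unbiased.

### 3.2 The Variance of Sampling

One might expect the variance to grow with the number of blocks. It does not, because a block adds noise only in directions that it also contracts.

To state this, let $M_1,\dots,M_N$ be fixed matrices that act as contractions on $\mathbb R^f$. For an $f\times f$ matrix $L$, define
$$\Delta_r(L)=\|L\|_F^2-\|L\,M_r|_{\mathbb R^f}\|_F^2 .$$
Call $v$ *admissible* for block $r$ if $v=M_{r-1}\cdots M_1v_0$, or if $v\in\mathbb R^f$ and $\|v\|\le1$. A random matrix $E$ with range in $\mathbb R^f$ has *level* $\sigma^2$ at block $r$ if
$$\mathbb E\|LEv\|^2\le\sigma^2\Delta_r(L)\quad\text{for all $L$ and all admissible $v$.}$$

**Lemma 3.1.** Suppose that each block $r$ has random matrices $E_r^1,\dots,E_r^k$ of level $\sigma^2$, and that different blocks are independent. For $r_1<\dots<r_k$, let $z_{r_1\dots r_k}$ be the product $M_N\cdots M_1v_0$ with each $M_{r_j}$ replaced by $E^j_{r_j}$. Then
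$$\sum_{r_1<\dots<r_k}\mathbb E\|z_{r_1\dots r_k}\|^2\le(f\sigma^2)^k .$$

*Proof.* Let $U_j(t)$ be the corresponding sum for the first $j$ replacements in $M_{t-1}\cdots M_1v_0$, and set $U_0(t)=1$. Conditioning on the blocks before the last replacement gives
$$U_j(t)\le\sigma^2\sum_{r<t}\Delta_r(M_{t-1}\cdots M_{r+1})\,U_{j-1}(r).\tag{2}$$
The coefficients $\Delta_r(\cdot)$ are nonnegative, and their sum telescopes to at most $\|I\|_F^2=f$. Induction on $j$ finishes the proof. ∎

Now take $M_r$ to be the true block combiners. For a set $S$ of steps in one block, let $C_S$ be the ordered product with factor $-H_i$ for $i\in S$ and $I-H_i$ for the other steps. Write $\chi_S=\prod_{i\in S}\chi_i$. Expanding (1) gives $X=M+F+Q$, where
$$F=\sum_i\chi_i(C_{\{i\}}+H_i),\qquad Q=\sum_{|S|\ge2}\chi_SC_S .$$
For an independent copy $\chi'$ of $\chi$, we will also need
$$Q'=\sum_{|S|\ge2}\ \sum_{i\in S}\chi_i\,\chi'_{S\setminus\{i\}}\,C_S .$$

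**Lemma 3.2.** The matrices $F$, $Q$ and $Q'$ have levels $10\delta^3/P$, $2\delta^3/P^2$ and $5\delta^3/P^2$, respectively.

*Proof.* See Section A.1. ∎

The three matrices have mean zero. They involve disjoint sets of orthogonal monomials, so their levels add in sums and differences.

*Proof of the upper bound in Theorem 2.1.* Expand $\prod_r(M_r+F_r+Q_r)\,v_0$ according to the set of blocks that contribute a random factor. Terms with different sets are orthogonal. By Lemmas 3.1 and 3.2, the mean squared error is at most $\sum_{k\ge1}(12f\delta^3/P)^k$. This is at most $\varepsilon^2$ when $\delta\le\delta_*=(P\varepsilon^2/24f)^{1/3}$.

Take $\ell=\lfloor\delta_*/\alpha\rfloor$. If $\ell\ge P$, the protocol uses $O(f^2PT/\delta_*)$ words. If $\ell<P$, then $n<PT/\delta_*$, and writing every example meets the same bound. Writing every example is always possible with $O(fn)$ words, which gives the minimum in $B_1$. ∎

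### 3.3 Reducing the Variance

The level of $F$ exceeds that of $Q$ by a factor of order $P$. A second round cancels $F$. Once a thread has an estimate of the whole run, it can estimate the first-order effect of its own sampling errors.

Run the first round with two independent samples $\zeta$ and $\zeta'$, which give $X_r$ and $X'_r$. For each block define
$$Y=\sum_i\chi_i\Big(H_i-\prod_{j>i}(I-\zeta'_jH_j)\;H_i\;\prod_{j<i}(I-\zeta'_jH_j)\Big)=F+Q' .$$
The new output is
$$X_N\cdots X_1v_0-\sum_rX'_N\cdots X'_{r+1}\,Y_r\,X'_{r-1}\cdots X'_1v_0 .\tag{3}$$
The correction is a sum over examples, and the owner of each example can compute its term from the board. So the second round is one vector per thread.

*Proof of the upper bound in Theorem 2.2.* Expand (3) as before. The empty set of blocks gives the sequential result. A single block contributes the factor $X-M-Y=Q-Q'$, of level $7\delta^3/P^2$.

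A set of $k\ge2$ blocks contributes $k+1$ products, whose random factors all have level $15\delta^3/P$. Put $z=15f\delta^3/P$ and suppose $z\le1/2$. Orthogonality, Cauchy–Schwarz and Lemma 3.1 bound the mean squared error by
$$\frac{7f\delta^3}{P^2}+\sum_{k\ge2}(k+1)^2z^k\le\frac{7f\delta^3}{P^2}+36z^2\le\frac{Cf^2\delta^3}{P^2}.$$
For $\delta\le\delta_*=(P\varepsilon/Cf)^{2/3}$ we have $z\le1/2$ and error at most $\varepsilon$. Choosing $\ell$ as in the previous proof gives $O(\min\{fn,f^2PT/\delta_*\})$ words. ∎

### 3.4 Uniformly Sampled Runs

Under uniform sampling, gradient descent already provides an estimate of the run. In the first round the threads add up $\bar H=\mathbb E H_i$. Put $A=I-\bar H$ and $G_i=\bar H-H_i$, so that step $i$ multiplies by $A+G_i$. The $G_i$ are independent and have mean zero.

In the second round, each thread writes, for each block, its share of the sum in
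$$X=A^{\ell}+\sum_{i=1}^{\ell}A^{\ell-i}G_iA^{i-1}.$$
Here steps are numbered within the block, and a shorter last block uses its own length. The reducer multiplies these matrices. No restriction on $\delta$ is needed.

**Lemma 3.3.** If $\alpha f\le1/2$, this protocol has mean squared error at most $\min\{2f^2\alpha^2,\ 8f\alpha^2\delta\}$.

*Proof.* Expand $\prod_i(A+G_i)v_0$ into orthogonal terms, indexed by the set $S$ of steps that contribute $G_i$. The protocol omits exactly those $S$ that contain two steps of one block.

Apply Lemma 3.1 with single steps as its blocks and $M_i=A$. On $\mathbb R^f$ we have $\bar H\preceq I-A^2\preceq2\bar H$. Hence, for admissible $v$,
$$\mathbb E\|LG_iv\|^2\le\mathbb E\|LH_iv\|^2\le\alpha^2\,\mathbb E\|Lx_i\|^2=\alpha\operatorname{tr}(L\bar HL^\top)\le\alpha\Delta_i(L).$$
So $G_i$ has level $\alpha$, and the omitted terms contribute at most $\sum_{k\ge2}(f\alpha)^k\le2f^2\alpha^2$.

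For the second bound, an omitted set of size $k$ has a gap shorter than $\ell$ in one of $k-1$ places. At that place the sum in (2) has fewer than $\ell$ coefficients. Each is at most $2\operatorname{tr}\bar H\le2\alpha$, so one factor $f$ can be replaced by $2\delta$. The total is at most $2\alpha\delta\sum_{k\ge2}(k-1)(f\alpha)^{k-1}\le8f\alpha^2\delta$. ∎

*Proof of the upper bounds in Theorem 2.3.* The protocol uses $O(f^2PN)$ words. For part 1, use one block. For part 2, take $\ell=\lfloor\varepsilon^2/(8f\alpha^3)\rfloor$, and write every drawn example instead if $\ell=0$ or if that is cheaper. ∎

## 4 Limits of All Combiners

### 4.1 A Run with Two Features

Write the model as $w=(s,t)$. In the hard run, some threads push $t$ up or down. The others add small signed multiples of $t$ to $s$. These multiples are small enough that $s$ retains contributions from the entire run. The final value of $s$ is then close to a bilinear form in the signs held by the two groups.

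Let $\tau=2^{-21}$ and $\theta=\sqrt{\tau/T}$. There are two kinds of example.

- An *A-example* with sign $a=\pm1$ has $x=(0,1)/\sqrt2$ and $y=a/\sqrt2$.
- A *B-example* with sign $b=\pm1$ has $x=(\theta b,1)/\sqrt2$ and $y=0$.

A *move* consists of $m\le1/\alpha$ consecutive copies of one example, owned by one thread. Its effect is
$$\text{A:}\quad t\leftarrow t-\beta(t-a),\qquad\qquad\text{B:}\quad(s,t)\leftarrow(s,t)-\beta(t+\theta bs)\,(\theta b,1),$$
for a *rate* $\beta\in[\alpha m/4,\alpha m/2]$ that does not depend on the sign. Unused steps are filled with zero examples.

These runs have bounded residuals. Each step raises $\|w\|^2$ by at most $\alpha/2$, so $\theta|s|\le1$ throughout. Each step replaces $t$ by a convex combination of $t$ with $a$ or with $-\theta bs$, so $|t|\le1$. All residuals are therefore at most $\sqrt2$ in absolute value. By convexity, the same holds for gradient descent on any dataset of such examples. Halving the labels halves every model and meets the assumptions of Section 2. This changes only constants, so we analyze the unscaled run.

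### 4.2 The Variance That Remains

We use the following case of Corollary 2.4 of Rudelson and Vershynin (2013). There is an absolute $c_0>0$ such that, for a uniform sign vector $a$, an orthogonal projection $\Pi$ of rank $d$ and any vector $\mu$,
$$\Pr\big[\|\Pi a-\mu\|<\sqrt d/2\big]\le2e^{-c_0d}.$$

**Lemma 4.1.** Condition a uniform sign vector on an event of probability $2^{-h}$. Then its covariance matrix has at most $C(h+1)$ eigenvalues below $1/8$.

*Proof.* Let $\Pi$ project onto the $d\ge1$ corresponding eigenvectors, and let $\mu$ be the conditional mean of $\Pi a$. By Markov's inequality, $\|\Pi a-\mu\|^2<d/4$ with conditional probability at least $1/2$. Hence $2^{-h-1}\le2e^{-c_0d}$. ∎

Fix a schedule of moves and an integer $k\ge1$ with the following properties.

- There are $P_A$ threads that make only A-moves, all of rate $\beta_A$. The other $P_B$ threads make only B-moves, all of rate $\beta_B$.
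- The schedule contains $N$ disjoint *cells* of consecutive moves. Each cell has total rate at most $1/2$, has at most $72kP_B$ B-moves, and is cut into three consecutive parts.

A triple of an A-thread, a B-thread and a cell is *good* if the A-thread has at least $k$ moves in each outer part of the cell and the B-thread has at least $k$ moves in the middle part. Let $J$ be the number of good triples, and put
$$\kappa^2=\theta^2\beta_A^2\beta_B^2k^2/8 .$$

**Lemma 4.2.** Give the moves independent uniform signs. If a protocol writes $B$ bits in expectation, its estimate $\hat s$ of the final value of $s$ satisfies
$$\mathbb E(\hat s-s)^2\ge\kappa^2\Big(\frac{J}{128}-\frac{P_AP_BN}{2048}-C(B+P)P_*\Big).$$
Here $P_*=\max\{P_A,P_B\}$ in general, and $P_*=P_B$ for one-round protocols.

*Proof.* See Section A.2. ∎

### 4.3 Proofs of the Lower Bounds

We use three schedules. In each, a cell occupies at most $\ell$ steps and $N=\lfloor n/\ell\rfloor$.

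**Theorem 2.1.** Take $P_A=P-1$, $P_B=1$ and $k=1$. In each outer part, every A-thread makes one move of $m$ steps. The middle part is a single B-move of $mP$ steps. Take $\ell=3mP$. Every triple is good.

**Theorem 2.2.** Take $P_A=\lceil P/2\rceil$, $P_B=\lfloor P/2\rfloor$ and $k=1$. The outer parts are as above. In the middle part, every B-thread makes one move of $m$ steps. Take $\ell=3mP$. Again every triple is good.

**Theorem 2.3.** Split the threads as for Theorem 2.2. Give each thread a shard of $4n^2$ examples of its kind, with independent uniform signs. Each sampled step is a move. Parts have $8kP$ steps, so $\ell=24kP\le72kP_B$.

In this third schedule, Chebyshev's inequality shows that a thread has fewer than $k$ moves in a given part with probability at most $1/6$. Some index is drawn twice with probability at most $1/4$. So for each triple, with probability at least $1/4$, the triple is good and no index repeats. When no index repeats, the moves have independent signs, and Lemma 4.2 applies once the unused signs are fixed. Averaging over the indices gives its inequality with $P_AP_BN/4$ in place of $J$.

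The remaining parameters are as follows.

| Theorem | Order of $\kappa^2P_AP_BN$ | Choice | Order of $PN$ |
|---|---|---|---|
| 2.1 | $\alpha^3m^3P^2$ | $m=\lceil C(\varepsilon/P)^{2/3}/\alpha\rceil$ | $n/m\asymp B_1$ |
| 2.2 | $\alpha^3m^3P$ | $m=\lceil C(\varepsilon^2/P)^{1/3}/\alpha\rceil$ | $n/m\asymp B_2$ |
| 2.3 | $\alpha^3kP$ | $k=\lceil C\varepsilon^2/(\alpha^3P)\rceil$ | $n/k\asymp B_3$ |

First choose $C$ so that $\kappa^2P_AP_BN/1024>4\varepsilon^2$, where the factor $4$ accounts for halving the labels. In the three cases, $\alpha\ell$ is $O(\alpha P)$ plus, respectively, $O((\varepsilon^2P)^{1/3})$, $O((\varepsilon P)^{2/3})$ and $O(\varepsilon^2/\alpha^2)$. So $\alpha\ell$ is as small as we wish when $c$ is small. This gives the required bounds on the lengths of moves and the rates of cells. It also makes $N=\lfloor T/(\alpha\ell)\rfloor$ larger than any given constant.

In all three cases $P_AP_B/P_*\ge P/3$. If $B$ is less than a sufficiently small constant times $PN$, then $C(B+P)P_*\le P_AP_BN/2048$. Lemma 4.2 then gives mean squared error at least $\kappa^2P_AP_BN/1024$ on average over the inputs, which is too large. Hence $B=\Omega(PN)$, and the three lower bounds follow. ∎

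## 5 Related Work

The closest work is SymSGD, from which this paper takes the goal, the combiner and the idea of removing known terms before randomizing. Cyclades (Pan et al., 2016) reproduces a sequential run by scheduling conflict-free sparse updates. Communication-avoiding SGD reproduces it on distributed data by exchanging Gram matrices (see Devarakonda, Simó Muñoz and Guidi, 2026). That saves rounds, but still sends at least a word per example.

Vempala, Wang and Woodruff (2020) and Ghadiri et al. (2024) bound the bits needed to *solve* distributed regression. Woodworth et al. (2018) bound the suboptimality of parallel methods in oracle models. Those results do not concern fidelity to a run, which can be much more expensive: $O(f^2P)$ words already determine the least-squares solutions.

Several of the tools come from elsewhere.

- The expansion around the mean dynamics in Section 3.4 is that of Aguech, Moulines and Priouret (2000), also used by Bach and Moulines (2013). Part 1 of Theorem 2.3 is a direct use of it.
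- The exponent $2/3$ is familiar from randomized integration of differential equations (Heinrich and Milla, 2008).
- Gopalan et al. (2025) meet the same exponent in two-party estimation for Equality and Greater-Than. Their debiasing protocol cancels first-order sampling error, as Section 3.3 does.
- The hard run adapts the iterated-integral obstruction of Clark and Cameron (1980), which applies to methods that see only the increments of a Brownian path.
- The use of the covariance of large sets follows work on Gap-Hamming distance (Chakrabarti and Regev, 2012; Sherstov, 2012; Vidick, 2012).

To my knowledge, the lower bounds for reproducing SGD, their tight dependence on $T$ and $P$, the factor $P^{1/3}$ between one round and two, and the jump at $\varepsilon\approx\alpha$ are new.

## 6 Conclusion

For uniformly sampled least squares in fixed dimension, sound combiners extend to sharded data at almost no cost down to error of order $\alpha$. Below that scale, and for worst-case orders, their total size must grow linearly with the horizon, at the rates found here. The sharp dependence on the number of features remains open, as do nonlinear learners and prescribed runs whose labels can be fitted exactly.

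## A Appendix

### A.1 Proof of Lemma 3.2

Fix a block, a matrix $L$ and an admissible $v$, and write $\Delta=\Delta_r(L)$. Let $M_{<i}$ and $M_{>i}$ be the products of the block's steps before and after step $i$. Put $u_i=\|LM_{>i}x_i\|$.

For any $L'$,
$$\|L'\|_F^2-\|L'(I-\alpha xx^\top)\|_F^2=\alpha(2-\alpha\|x\|^2)\|L'x\|^2\ge\alpha\|L'x\|^2 .$$
Telescoping, and then applying Cauchy–Schwarz, gives
$$\alpha\sum_iu_i^2\le\Delta,\qquad\alpha\sum_iu_i\le\sqrt{\delta\Delta}.\tag{4}$$
For both kinds of admissible vector, $H_iM_{<i}v$ is $\alpha x_i$ times a scalar in $[-1,1]$. In particular, $v-M_{<i}v$ lies in $\mathbb R^f$ and has norm at most $\delta$.

Put $\gamma=\alpha/\nu=\delta/P$, so that $\mathbb E\chi_i^2\le\gamma/\alpha$.

**The linear term.** We have
$$(C_{\{i\}}+H_i)v=H_i(v-M_{<i}v)+(I-M_{>i})H_iM_{<i}v .$$
Since $I-M_{>i}=\sum_{j>i}M_{>j}H_j$, (4) gives $\|L(I-M_{>i})x_i\|\le\sqrt{\delta\Delta}$. Hence $\|Lx_i\|\le u_i+\sqrt{\delta\Delta}$. Using $\delta\le1$,
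$$\|L(C_{\{i\}}+H_i)v\|\le\alpha\big(\delta u_i+2\sqrt{\delta\Delta}\big).$$
Therefore
$$\mathbb E\|LFv\|^2\le\alpha\gamma\sum_i\big(2\delta^2u_i^2+8\delta\Delta\big)\le10\gamma\delta^2\Delta .$$

**The higher terms.** For nonempty $S$ we have $\|LC_Sv\|\le\alpha^{|S|}u_{\max S}$. At most $\ell^{k-1}/(k-1)!$ sets of size $k$ have a given maximum, so
$$\sum_{|S|=k}(\gamma/\alpha)^k\|LC_Sv\|^2\le\gamma\Delta\,\frac{(\gamma\delta)^{k-1}}{(k-1)!}.$$
Summing over $k\ge2$ bounds $\mathbb E\|LQv\|^2$ by $(e-1)\gamma^2\delta\Delta$. In $Q'$, a set of size $k$ carries $k$ orthogonal monomials, which gives $(2e-1)\gamma^2\delta\Delta$. Substituting $\gamma=\delta/P$ proves the lemma. ∎

### A.2 Proof of Lemma 4.2

The claimed bound is linear in $B$, so we may fix the protocol's randomness. Index the moves by $i$ and $j$. Let $a_p$ and $b_q$ be the sign vectors of A-thread $p$ and B-thread $q$, and let $b$ collect all B-signs. Write $\Pi_U$ for the orthogonal projection onto a subspace $U$.

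**The output is nearly bilinear.** Let $\lambda_i=(\lambda^s_i,\lambda^t_i)$ be the gradient of the final $s$ with respect to the model after move $i$. It depends only on the B-signs of later moves, and $\|\lambda_i\|\le1$. At the end of the run it equals $(1,0)$. Going backward, an A-move multiplies $\lambda^t$ by $1-\beta_A$ and leaves $\lambda^s$ unchanged. A B-move gives
$$\lambda^t_{j-1}=(1-\beta_B)\lambda^t_j-\beta_B\theta b_j\lambda^s_j,\qquad\lambda^s_{j-1}=\lambda^s_j-\beta_B\theta b_j\lambda^t_j-\beta_B\theta^2\lambda^s_j .\tag{5}$$
The final value is $s=\sum_i\beta_Aa_i\lambda_i^t$, summed over the A-moves.

Let $\rho_i=\prod_{j\le i}(1-\beta_j)$, where $\beta_j$ is the rate of move $j$. For an A-move $i$ and a B-move $j$, define
$$K_{ij}=-\theta\beta_A\beta_B\,\frac{\rho_{j-1}}{\rho_i}\,\mathbf 1[i<j],\qquad e_j=b_j(\lambda_j^s-1).$$
Let $K_p$ consist of the rows owned by $p$, and $K_{pq}$ of its columns owned by $q$. Unrolling the first recursion in (5) gives the exact identity
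$$s=\sum_pa_p^\top g_p,\qquad g_p=K_p(b+e).\tag{6}$$

In the second recursion, the terms $\beta_B\theta b_j\lambda^t_j$ are orthogonal, and their second moments sum to at most $\theta^2T=\tau$. The terms $\beta_B\theta^2\lambda^s_j$ sum to at most $\tau$ in absolute value. So $\mathbb Ee_j^2\le4\tau$. The $e_j$ are also orthogonal, because $b_j$ is independent of $\lambda_j$ and of all later signs. Thus every fixed matrix $R$ satisfies
$$\mathbb E\|Re\|^2\le4\tau\|R\|_F^2.\tag{7}$$

**Each good triple gives a singular value.** Suppose that $p$ has at least $k$ moves in each outer part of a cell, and select $k$ from each. Let $\rho$ be the value of $\rho_i$ just before the cell. Within the cell, $\rho_i/\rho\in[1/2,1]$.

Define a vector $\phi$ by $\phi_i=\rho_i/\rho$ on the selected moves of the first part, $\phi_i=-\rho_i/\rho$ on those of the third, and $\phi_i=0$ elsewhere. Then $k/2\le\|\phi\|^2\le2k$, and
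$$(\phi^\top K_p)_j=-\theta\beta_A\beta_B\,\frac{\rho_{j-1}}{\rho}\sum_{i<j}\operatorname{sign}(\phi_i).$$
This vanishes outside the cell. Its absolute value is at most $\theta\beta_A\beta_Bk$ inside the cell, and at least half that in the middle part.

Let $\Phi_p$ be the span of these vectors over all such cells. Different cells give disjoint supports, both for $\phi$ and for $\phi^\top K_p$. So $\Pi_{\Phi_p}K_{pq}$ has at least $J_{pq}$ singular values of size at least $\kappa$, where $J_{pq}$ counts the good triples containing $p$ and $q$. Also,
$$\sum_p\|\Pi_{\Phi_p}K_p\|_F^2\le P_AN\cdot\frac{72kP_B\,(\theta\beta_A\beta_Bk)^2}{k/2}=1152\,\kappa^2P_AP_BN.\tag{8}$$

**A short board leaves most directions uncertain.** The inputs that produce a given board $\pi$ form a product set over the threads. Conditioned on $\pi$, the threads' sign vectors are therefore independent. Let thread $p$'s factor of this set have probability $2^{-h_p}$. Then $\sum_ph_p=\log_2(1/\Pr[\pi])$. The expectation of this sum is the entropy of the board, which is at most $B$.

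By Lemma 4.1, each thread of either kind has a subspace $V_p$, of codimension $d_p$, such that its conditional covariance dominates $\Pi_{V_p}/8$. Summed over all threads,
$$\mathbb E\sum d_p\le C(B+P).\tag{9}$$

Put $U_p=V_p\cap\Phi_p$. Given $\pi$ and $b$, both $\hat s$ and the $g_p$ are fixed. By (6),
$$\mathbb E\big[(\hat s-s)^2\mid\pi,b\big]\ge\frac18\sum_p\|\Pi_{U_p}g_p\|^2\ge\frac1{16}\sum_p\|\Pi_{U_p}K_pb\|^2-\frac18\sum_p\|\Pi_{\Phi_p}K_pe\|^2.\tag{10}$$
By (7) and (8), the subtracted term has expectation at most $576\tau\kappa^2P_AP_BN\le\kappa^2P_AP_BN/2048$.

For the main term, conditional independence of the B-threads gives
$$\mathbb E\big[\|\Pi_{U_p}K_pb\|^2\mid\pi\big]\ge\frac18\sum_q\|\Pi_{U_p}K_{pq}\Pi_{V_q}\|_F^2\ge\frac{\kappa^2}8\sum_q(J_{pq}-d_p-d_q).$$
The last step is the Eckart–Young theorem, since $\Pi_{U_p}K_{pq}\Pi_{V_q}$ differs from $\Pi_{\Phi_p}K_{pq}$ by a matrix of rank at most $d_p+d_q$. Summing over $p$ and using (9) proves the bound with $P_*=\max\{P_A,P_B\}$.

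**One round.** Let $\pi$ consist only of the A-threads' messages. Together, $\pi$ and $b$ still determine $\hat s$, so (10) holds. Now $b$ is independent of $\pi$, and we may take every $d_q=0$. Only the term $P_B\sum_pd_p$ remains, which gives $P_*=P_B$. ∎

### A.3 Finite Precision

Run each protocol for a constant fraction of the target error $\varepsilon$. Below, $\eta$ is a sufficiently small inverse polynomial in $nf/\varepsilon$.

**Examples.** First round every example toward zero to within $\eta$ on a binary grid. All iterates of SGD and of gradient descent have norm at most $n$, and all steps are nonexpansive. So iterates and residuals change by $O(\eta n^2)$. The residual bound becomes at most $2$, which affects only constants. The examples and the sums $\sum xx^\top$ and $\sum yx$ can now be written exactly, with one word per entry. This covers every first-round message.

**The second round of Section 3.3.** Each thread's vector is subtracted directly from the output, so rounding it to within $\eta$ adds error at most $P\eta$. A thread's share of $Y$ is a sub-sum of the orthogonal terms of $Y$, so it also has level $15\delta^3/P$. By Lemma 3.1, its vector has mean square at most $\sum_{k\ge1}k^2z^k=O(1)$. A variable-length code therefore uses $O(f)$ words in expectation.

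**The second round of Section 3.4.** The entries sent are polynomially bounded. Round them so that each block matrix changes by a matrix of norm at most $\eta$ with range in $\mathbb R^f$, and expand the product in these changes. A term with $j$ changes has norm at most $\eta^j$ times the norms of $j+1$ unrounded segments, and these segments are independent.

By the expansion in Lemma 3.3, the first segment applied to $v_0$ has mean square $O(n^2)$. The same expansion, started from each basis vector, shows that any other segment has mean squared Frobenius norm at most $f\sum_{k\ge0}(f\alpha)^k\le2f$ on $\mathbb R^f$. The root-mean-square change in the output is therefore $O(n)\big((1+\eta\sqrt{2f})^n-1\big)$, which is a small fraction of $\varepsilon$ for our choice of $\eta$. ∎
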